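# Minimizing Weighted Sum MSE on Multiuser Downlink: Max-min SIR Has the Optimal Approximation Exponent unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a multiuser downlink with a total power constraint, max-min weighted SIR optimization is tractable, and it is often used as a surrogate for the nonconvex problem of minimizing the weighted sum MSE over powers and beamformers. With $L$ users and a ratio $\kappa$ between the largest and smallest weights, it approximates the minimum within a factor arbitrarily close to $\min\{L,\kappa\}$. We prove that the exponent of this guarantee is optimal, assuming FPT $\neq$ W[1], which follows from the Exponential Time Hypothesis. For every $\epsilon>0$, no polynomial-time algorithm attains the factor $L^{1-\epsilon}$ on all channels. This holds even if all weights but one are equal, the SNR is polynomial in $L$, and the algorithm may use $L$ times the power budget. The proof connects MSE minimization to sparse solutions of linear equations, and amplifies a sparsity gap using the joints theorem of incidence geometry. Under the same assumption, it also shows that the sparsest solution of a rational linear system in $n$ unknowns cannot be approximated within $n^{1-\epsilon}$ in polynomial time.

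*Index Terms*— Beamforming, Power control, MMSE, Max-min SIR, Hardness of approximation, Sparse recovery, Polynomial method.

## I. Introduction

A base station with an antenna array serves several single-antenna users by linear beamforming under a total power budget. Two design problems for this downlink are well understood. The max-min weighted Signal-to-Interference Ratio (SIR) problem can be solved by fixed-point iteration or conic programming [1]–[3]. The unweighted sum of the mean squared errors (MSE) can be minimized by a convex program in the dual uplink [4]. The *weighted* sum MSE problem is nonconvex, and so is the MSE region in general [5].

Tan, Chiang and Srikant [1] approached the weighted problem through max-min SIR. For fixed beamformers and under a quasi-inverse condition, they solved it exactly and bounded the loss of the max-min allocation. For the general problem they gave iterative algorithms built on max-min SIR. These reached the global optimum in every experiment, and the authors asked for an explanation. This raises a basic question: on an arbitrary channel, how much can a fast algorithm gain over max-min SIR?

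We show that, in the worst case, it cannot improve the exponent of the approximation ratio unless FPT = W[1]. Max-min SIR gives a ratio of essentially $L$ for $L$ users, and the ratio $L^{1-\epsilon}$ is out of reach. A single user with a higher weight is enough to cause this. NP-hardness is known for related rate maximization problems [6]–[8], but we know of no published approximation lower bound for the weighted sum MSE.

Our approach starts from the beam of the user with the higher weight. If the weighted sum MSE is small, then some beam of moderate power reaches this user and is heard by few others. Finding such a beam amounts to finding a sparse solution of a linear system, which is NP-hard [9]. The strongest published bounds known to us for real unknowns exclude ratios of the form $2^{\log^{1-\epsilon}n}$, assuming that NP has no quasi-polynomial algorithms [10]–[13]. These ratios are $n^{o(1)}$. Our main technical result raises them to $n^{1-\epsilon}$ under FPT $\neq$ W[1].

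The reduction starts from the clique problem, as does the constant-factor hardness proof for linearly dependent sets in [14]. We place a copy of a small linear system at every point of a finite affine space and share its variables along lines, in the manner of a Tanner code [15]. The directions of the lines come from a variant of the subspace-evasive sets of Dvir and Lovett [16]. Sparse false solutions are excluded by the joints argument of [17]–[19]. We also use the incoherent vectors of [20] and an $\ell_1$ accounting familiar from expander-based sensing [21]. These ingredients are known. Their combination into a sparsity gap, and the link to MSE, are our contribution.

Section II gives the model, and Section III gives the guarantee of max-min weighted SIR. Section IV states the converse and reduces it to a question about sparse vectors, which Section V answers. Section VI concludes. The proofs are collected in the Appendix.

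Boldface letters denote vectors and matrices, $(\cdot)^\dagger$ is the conjugate transpose, and $\mathbf e_l$ is the $l$th coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf x\|_0$ for the number of nonzero entries of $\mathbf x$.

## II. System Model

There are $N$ transmit antennas and $L$ users, with channel matrix $\mathbf H=[\mathbf h_1\dots\mathbf h_L]\in\mathbb C^{N\times L}$ and unit noise variance. The beam $\mathbf v_l$ of user $l$ includes its power. The matrix $\mathbf V=[\mathbf v_1\dots\mathbf v_L]$ must satisfy $\|\mathbf V\|_F^2\le\bar P$. With a linear minimum MSE receiver,

$$\mathsf{SIR}_l(\mathbf V)=\frac{|\mathbf h_l^\dagger\mathbf v_l|^2}{1+\sum_{j\ne l}|\mathbf h_l^\dagger\mathbf v_j|^2},\qquad \mathrm{MSE}_l(\mathbf V)=\frac1{1+\mathsf{SIR}_l(\mathbf V)}.$$

Given positive weights $w_l$, the weighted sum MSE problem is

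$$\begin{array}{ll}\text{minimize}&\Phi(\mathbf V)=\sum_l w_l\,\mathrm{MSE}_l(\mathbf V)\\ \text{subject to}&\|\mathbf V\|_F^2\le\bar P,\\ \text{variables:}&\mathbf V\in\mathbb C^{N\times L}.\end{array}\tag{1}$$

Let $\Phi^\star$ be its optimal value, and define

$$\kappa=\frac{\max_l w_l}{\min_l w_l},\qquad \mathsf{SNR}=\bar P\max_l\|\mathbf h_l\|^2 .$$

Inputs and outputs of algorithms have rational real and imaginary parts, written in binary. An algorithm has *ratio* $\alpha$ if it returns a feasible $\mathbf V$ with $\Phi(\mathbf V)\le\alpha\Phi^\star$.

The assumption FPT $\neq$ W[1] says that there are no computable function $f$ and constant $c$ for which one can decide in time $f(t)\nu^c$ whether a graph on $\nu$ vertices has a $t$-clique. It implies P $\neq$ NP and is implied by the Exponential Time Hypothesis [22].

## III. Approximation via Max-min Weighted SIR

The requirement $\max_l w_l\mathrm{MSE}_l\le\tau$ is the same as meeting the SIR targets

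$$\beta_l(\tau)=\max\{w_l/\tau-1,\,0\}.$$

These targets are feasible exactly when the max-min weighted SIR problem with weights $\beta_l(\tau)$, over the users with positive targets, has value at least one.

**Algorithm 1 (Min-max Weighted MSE):** Fix $\delta>0$.

1) Set $\tau=\max_l w_l$ and $\mathbf V=\mathbf 0$.
2) Set $\tau\leftarrow\tau/(1+\delta)$, and search for beams within the power budget that meet the targets $\beta_l(\tau)$.
3) If the search succeeds, store these beams as $\mathbf V$ and go to Step 2. Otherwise output $\mathbf V$.

The next result is an easy consequence of [3], [4]. It is the benchmark for our converse.

**Theorem 1:** For each fixed $\eta>0$, problem (1) can be approximated in polynomial time with ratio $(1+\eta)\min\{L,\kappa\}$. For small enough $\delta$, Algorithm 1 gives the ratio $(1+\eta)L$ when run with the given weights. It gives the ratio $(1+\eta)\kappa$ when run with weights obtained from the unweighted sum MSE problem.

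## IV. Weighted Sum MSE Minimization

### A. Main result

**Theorem 2:** Assume FPT $\neq$ W[1], and fix rational numbers $0<\epsilon<a\le1$. No polynomial-time algorithm approximates (1) with ratio $L^{a-\epsilon}$, even on instances in which

1) one user has a weight in $[1,L^a]$ and all other users have weight $1$;
2) the channels are real and linearly independent, with $N\le3L$ and $\mathsf{SNR}\le2L^{12}$.

This remains true if the algorithm may use power $L\bar P$ while $\Phi^\star$ is computed with power $\bar P$.

Taking $a=1$ excludes the ratio $L^{1-\epsilon}$. More generally, Theorems 1 and 2 show that, under the same assumption, the optimal approximation exponent for instances with $\kappa\le L^a$ is exactly $a$.

*Remark 1:* Theorem 2 applies to any iterative method for (1), including those in [1], if its initialization and all its iterations together take polynomial time. Such a method cannot be guaranteed to come near the global optimum on all channels.

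*Remark 2:* The SNR of the hard instances is $O(\log L)$ on a decibel scale. The hardness therefore does not rely on exponentially large gains or weights.

### B. Connection between MSE and sparse beams

A solution of (1) need not null any interference. Nevertheless, a good solution always yields a beam with many exact nulls.

**Lemma 1:** Suppose that $\|\mathbf V\|_F^2\le P$, that $\sum_l\mathrm{MSE}_l(\mathbf V)\le E$, and that $\mathrm{MSE}_o(\mathbf V)\le1/4$ for some user $o$. Then there is $\mathbf u\in\mathbb C^N$ with

$$\mathbf h_o^\dagger\mathbf u=1,\qquad\|\mathbf H^\dagger\mathbf u\|_0\le5E+1,\qquad\|\mathbf u\|\le4L^{3/2}\sqrt P .$$

We now build a downlink in which such beams correspond to sparse, approximate null vectors of a given matrix. Let $L>64$. Let $\mathbf A$ have entries in $\{0,\pm1\}$, $L$ columns and at most $2L$ rows. For a user $o$ and an integer $n\le L$, define

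$$\mathbf M=\begin{bmatrix}\mathbf I\\ L^4\mathbf A\end{bmatrix},\qquad \mathbf H^\dagger=\mathbf D(\mathbf M^\dagger\mathbf M)^{-1}\mathbf M^\dagger,\qquad \bar P=2L^2.\tag{2}$$

Here $\mathbf D$ is diagonal, with $D_{oo}=1$ and $D_{ll}=L^5$ for $l\neq o$. The weights are $w_o=n$ and $w_l=1$ for $l\ne o$.

The channels are rational, and they are linearly independent because $\mathbf H^\dagger\mathbf M=\mathbf D$. Also $N\le3L$. Every singular value of $\mathbf M$ is at least one, so $\mathsf{SNR}\le2L^{12}$.

**Lemma 2:** Let $6\le K\le n$. The instance (2) has the following properties.

1) If $\mathbf{Ax}=\mathbf 0$ for some $\mathbf x\in\{0,1\}^L$ with $x_o=1$, then $\Phi^\star\le\|\mathbf x\|_0+1$.
2) If $\|\mathbf{Ax}\|_1\ge\|\mathbf x\|$ for all $\mathbf x\in\mathbb C^L$ with $\|\mathbf x\|_0\le K$, then $\Phi(\mathbf V)>K/6$ whenever $\|\mathbf V\|_F^2\le L\bar P$.

## V. Sparse Null Vectors

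### A. A nearly linear sparsity gap

The following theorem is unconditional. It supplies the matrices needed in Lemma 2.

**Theorem 3:** Fix an integer $r\ge5$. There are a computable function $f$ and a deterministic algorithm with the following behavior. The input is an integer $t\ge4$ and a simple graph with $\nu$ vertices and at least one edge. In time $f(t)\nu^{O(r)}$, the algorithm outputs an integer $Q$ with $24\le Q\le f(t)\nu^2$ and a $\{0,\pm1\}$ matrix $\mathbf A$ with at most $Q^{r+2}$ rows and at most $Q^{r+2}$ columns. Moreover:

1) If the graph has a $t$-clique, then $\mathbf{Ax}=\mathbf 0$ for a nonzero $\{0,1\}$ vector $\mathbf x$ with $\|\mathbf x\|_0\le Q^2$.
2) Otherwise, $\|\mathbf{Ax}\|_1\ge\|\mathbf x\|$ for every complex $\mathbf x$ with $\|\mathbf x\|_0\le Q^{r-2}$.

**Corollary 1:** Assume FPT $\neq$ W[1], and fix $0<\epsilon<1$. No polynomial-time algorithm, given a consistent system $\mathbf{Ax}=\mathbf b$ in $n$ real unknowns with coefficients in $\{0,\pm1\}$, always finds a solution with at most $n^{1-\epsilon}$ times the minimum number of nonzero entries.

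The rest of this section constructs $\mathbf A$. Set

$$s=\binom t2,\qquad d=rs,\qquad m=d-s+1,\qquad R=d^s+1 .$$

For an integer $q$, let $\Delta=mq^{1-s/m}$. Since $\Delta/q\to0$, we can compute from $t$ and $r$ a number $q_0$ such that every $q\ge q_0$ satisfies

$$q>d,\qquad q\ge4Rs,\qquad 2^{-t}R^{-1/2}(q-\Delta)-t\Delta\ge1.\tag{3}$$

Let $q$ be the least prime with $q\ge q_0$ and $q^s>s\nu^2$, and put $Q=q^s$. By Bertrand's postulate, $Q\le f(t)\nu^2$ for a computable $f$.

### B. A local system for cliques

Assign to each vertex $v$ a different polynomial over $\mathbb F_q$ of degree less than $s$. Let $\boldsymbol\phi_v\in\{0,1\}^{q^2}$ be the indicator vector of the graph of this polynomial in $\mathbb F_q^2$. Then

$$\|\boldsymbol\phi_v\|^2=q,\qquad 0\le\boldsymbol\phi_u^\dagger\boldsymbol\phi_v<s\quad(u\ne v).\tag{4}$$

A *block* is a triple $b=(\pi,u,v)$. Its *type* $\pi=(i,j)$ satisfies $1\le i<j\le t$, and $(u,v)$ is an ordered pair of adjacent vertices. There are at most $s\nu^2<Q$ blocks.

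Block $b$ carries a variable $\mathbf y_b\in(\mathbb C^{q^2})^{\otimes(t-2)}$. Let $\mathbf J_b\mathbf y_b$ be the tensor of order $t$ obtained by inserting $\boldsymbol\phi_u$ as its $i$th factor and $\boldsymbol\phi_v$ as its $j$th factor. For $\mathbf y=(\mathbf y_b)_b$, define

$$\mathbf T_\pi=\sum_{b\text{ of type }\pi}\mathbf J_b\mathbf y_b,\qquad \mathbf{By}=(\mathbf T_\pi-\mathbf T_{\pi'})_{\pi\ne\pi'},\tag{5}$$

where $(\pi,\pi')$ ranges over ordered pairs of distinct types. The matrix $\mathbf B$ has entries in $\{0,\pm1\}$. The equation $\mathbf{By}=\mathbf 0$ says that all $s$ types describe the same tensor.

**Lemma 3:** For every $\mathbf y$, $\|\mathbf{By}\|\le qt\sum_b\|\mathbf y_b\|$. Furthermore:

1) If the graph has a $t$-clique, then $\mathbf{By}=\mathbf 0$ for a $\{0,1\}$ vector $\mathbf y$ with exactly $s$ nonzero blocks, each containing $q^{t-2}$ ones.
2) Otherwise, every $\mathbf y$ with at most $R$ nonzero blocks satisfies
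$$\|\mathbf{By}\|\ge q\,2^{-t}R^{-1/2}\sum_b\|\mathbf y_b\|.$$

This gap, $s$ blocks against $R$ blocks, does not grow with the graph. We next convert it into a gap between dimensions.

### C. Directions and joints

For a polynomial $g$ over $\mathbb F_q$ of degree less than $s$, let

$$\boldsymbol\xi(g)=\big(g(1),\,g(2)^2,\,\dots,\,g(d)^d\big)\in\mathbb F_q^d .$$

Assign to each block $b$ a different nonzero polynomial $g_b$ of degree less than $s$. The *direction* of the block is $\boldsymbol\xi_b=\boldsymbol\xi(g_b)$. It is nonzero because $g_b$ has fewer than $d$ roots.

**Lemma 4:** The directions of any $R$ distinct blocks span a subspace of dimension at least $m$.

A *labelled line* consists of a block $b$ and an affine line in $\mathbb F_q^d$ with direction $\boldsymbol\xi_b$. Through each point there is exactly one labelled line for each block. A point is *rich* for a set $\Lambda$ of labelled lines if it lies on at least $R$ members of $\Lambda$.

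**Lemma 5:** Every nonempty set $\Lambda$ of at most $Q^{r-2}$ labelled lines has a member containing at most $\Delta$ points that are rich for $\Lambda$.

### D. The lifted system

Give each labelled line $\lambda$ a variable $\mathbf x_\lambda\in(\mathbb C^{q^2})^{\otimes(t-2)}$. For a point $\mathbf z\in\mathbb F_q^d$, let $\mathbf x(\mathbf z)$ be the block vector whose block $b$ is the variable of the line through $\mathbf z$ labelled $b$. The matrix in Theorem 3 is defined by

$$\mathbf{Ax}=\big(\mathbf B\,\mathbf x(\mathbf z)\big)_{\mathbf z\in\mathbb F_q^d}.\tag{6}$$

A clique uses $s$ directions, so it gives a null vector confined to a subspace of dimension at most $s$. Without a clique, every point on a line used by a null vector must be rich. By Lemma 5, this forces the null vector to use more than $Q^{r-2}$ lines.

## VI. Conclusion

Assuming FPT $\neq$ W[1], we determined the approximation exponent of weighted sum MSE minimization over powers and beamformers. It equals $a$ when the weights differ by a factor of at most $L^a$, for rational $0<a\le1$, and it equals one for unrestricted weights. Max-min weighted SIR attains these exponents.

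The result is asymptotic and concerns worst-case channels. It does not cover power control with fixed beamformers, and we have not shown that P $\neq$ NP alone implies it. Both questions remain open.

## VII. Appendix

### A. Proof of Theorem 1

Let $\tau^\star$ be the minimum of $\max_lw_l\mathrm{MSE}_l$ over feasible beams. Then

$$\frac{\max_lw_l}{1+\mathsf{SNR}}\le\tau^\star\le\Phi^\star .$$

After rotating the phases of the beams, Step 2 is a search in the convex set [3] defined by $\|\mathbf V\|_F^2\le\bar P$ and

$$\mathrm{Re}(\mathbf h_l^\dagger\mathbf v_l)\ge\sqrt{\beta_l(\tau)}\Big(1+\sum_{j\ne l}|\mathbf h_l^\dagger\mathbf v_j|^2\Big)^{1/2}\quad\text{whenever }\beta_l(\tau)>0 .$$

Suppose $\tau\ge(1+\delta)\tau^\star$. Beams attaining $\tau^\star$ give $\mathsf{SIR}_l\ge(1+\delta)\beta_l(\tau)+\delta$ to each user with a positive target. Dividing their powers by $1+\delta$ leaves $\mathsf{SIR}_l\ge\beta_l(\tau)+\delta/(1+\delta)$ and total power at most $\bar P/(1+\delta)$. For fixed $\delta$, the convex set therefore contains a ball of radius at least $2^{-p}$, with $p$ polynomial in the input length. The ellipsoid method [23] then finds a feasible point within a known polynomial time. We declare failure if it does not.

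The algorithm thus stops after $O(1+\log(1+\mathsf{SNR}))$ rounds, and its last successful level is less than $(1+\delta)^2\tau^\star$. Hence $\Phi(\mathbf V)\le(1+\delta)^2L\Phi^\star$.

For the second ratio we use MSE duality [4], which says that the downlink and its dual uplink achieve the same MSE vectors under the same total power. With uplink powers $\theta_l$, the unweighted sum MSE is

$$L-N+\mathrm{Tr}\Big(\mathbf I+\sum_l\theta_l\mathbf h_l\mathbf h_l^\dagger\Big)^{-1}.$$

This function is convex and is at least $L/(1+\mathsf{SNR})$. It can therefore be minimized within a factor $1+\delta$ in polynomial time. Let $\mu_l$ be the resulting MSE of user $l$, and run Algorithm 1 with weights $1/\mu_l$. For these weights $\tau^\star\le1$, so the output has $\mathrm{MSE}_l\le(1+\delta)^2\mu_l$. Hence $\Phi(\mathbf V)\le(1+\delta)^3\kappa\Phi^\star$. Choose $\delta$ with $(1+\delta)^3\le1+\eta$, and keep the better of the two outputs. ■

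### B. Proof of Lemma 1

Let $Z_l=1+\sum_j|\mathbf h_l^\dagger\mathbf v_j|^2$, and let $c_l=\overline{\mathbf h_l^\dagger\mathbf v_l}/Z_l$ be the receiver gain, so that $|c_l|\le1$. Put $\mathbf C=\mathrm{diag}(\mathbf c)\mathbf H^\dagger\mathbf V$. Then $C_{ll}=1-\mathrm{MSE}_l$, and row $l$ of $\mathbf C$ has squared norm at most $1-\mathrm{MSE}_l$. Therefore

$$\|\mathbf C\|^2\le L,\qquad\|\mathbf C-\mathbf I\|_F^2\le\sum_l\mathrm{MSE}_l\le E.$$

A unit right singular vector $\mathbf f$ of $\mathbf C$ with singular value below $1/2$ has $\|(\mathbf C-\mathbf I)\mathbf f\|\ge1/2$. So there are at most $4E$ such singular values. Let $Y$ be the span of the left singular vectors with singular value at least $1/2$. Its dimension $k$ is at least $L-4E$.

Let $\mathbf y$ be the orthogonal projection of $\mathbf e_o$ on $Y$. Then

$$\tfrac9{16}\le|C_{oo}|^2\le\|\mathbf C^\dagger\mathbf e_o\|^2\le L\|\mathbf y\|^2+\tfrac14,$$

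so $y_o=\|\mathbf y\|^2\ge1/(4L)$.

Take an $L\times k$ basis matrix of $Y$. Choose a $k\times k$ submatrix with the largest absolute determinant, with row set $I$, and multiply the basis matrix on the right by its inverse. This gives a basis $\{\mathbf b^{(i)}\}_{i\in I}$ of $Y$ whose restrictions to $I$ are the coordinate vectors. By Cramer's rule, all its entries have modulus at most one.

Since $\mathbf y=\sum_{i\in I}y_i\mathbf b^{(i)}$, we have

$$\|\mathbf y\|^2=y_o\le\sqrt L\,\|\mathbf y\|\max_i|b^{(i)}_o|.$$

Some basis vector $\mathbf b$ therefore satisfies

$$|b_o|\ge\frac1{2L},\qquad\|\mathbf b\|\le\sqrt L,\qquad\|\mathbf b\|_0\le L-k+1\le4E+1.$$

Because $\mathbf b\in Y$, we can write $\mathbf b=\mathbf{Cf}$ with $\|\mathbf f\|\le2\sqrt L$. Let $\mathbf u'=\mathbf{Vf}$. Then $\|\mathbf u'\|\le2\sqrt{LP}$ and $c_l\mathbf h_l^\dagger\mathbf u'=b_l$ for all $l$. In particular, $|\mathbf h_o^\dagger\mathbf u'|\ge1/(2L)$.

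If $\mathbf h_l^\dagger\mathbf u'\ne0$, then $b_l\ne0$ or $c_l=0$. The latter means $\mathrm{MSE}_l=1$, which holds for at most $E$ users. Thus $\mathbf u=\mathbf u'/(\mathbf h_o^\dagger\mathbf u')$ has the required properties. ■

### C. Proof of Lemma 2

For part 1, choose

$$\mathbf v_o=\sqrt L\,\mathbf{Mx},\qquad \mathbf v_l=\sqrt L\,L^{-5}\mathbf{Me}_l\ \text{ if }x_l=0,$$

and set the other beams to zero. We have $\|\mathbf{Mx}\|^2=\|\mathbf x\|^2\le L$ and $\|\mathbf{Me}_l\|^2\le1+2L^9\le L^{10}$. The total power is thus at most $2L^2$.

Since $\mathbf H^\dagger\mathbf M=\mathbf D$, user $o$ and every user with $x_l=0$ receive signal power $L$ and no interference. The remaining $\|\mathbf x\|_0-1$ users have MSE one. Hence

$$\Phi^\star\le\|\mathbf x\|_0-1+\frac{n+L}{1+L}\le\|\mathbf x\|_0+1 .$$

For part 2, suppose $\Phi(\mathbf V)\le K/6$ and $\|\mathbf V\|_F^2\le2L^3$. Then $\sum_l\mathrm{MSE}_l\le K/6$ and $\mathrm{MSE}_o\le K/(6n)\le1/6$. Lemma 1 gives $\mathbf u$ with

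$$\mathbf h_o^\dagger\mathbf u=1,\qquad\|\mathbf H^\dagger\mathbf u\|_0\le5K/6+1\le K,\qquad\|\mathbf u\|\le4\sqrt2\,L^3.$$

Let $\mathbf x=\mathbf D^{-1}\mathbf H^\dagger\mathbf u$. Then $x_o=1$ and $\|\mathbf x\|_0\le K$, so $\|\mathbf{Ax}\|_1\ge1$. The vector $\mathbf{Mx}$ is the orthogonal projection of $\mathbf u$ on the range of $\mathbf M$. Therefore

$$4\sqrt2\,L^3\ge\|\mathbf{Mx}\|\ge L^4\|\mathbf{Ax}\|\ge\frac{L^4}{\sqrt{2L}} .$$

This contradicts $L>64$. ■

### D. Proof of Lemma 3

We have $\|\mathbf J_b\mathbf y_b\|=q\|\mathbf y_b\|$, and each block occurs in $2(s-1)\le t^2$ components of (5). The upper bound follows from the triangle inequality.

For part 1, let $v_1,\dots,v_t$ be a clique. For $b=((i,j),v_i,v_j)$, put $\mathbf y_b=\bigotimes_{k\ne i,j}\boldsymbol\phi_{v_k}$, and set all other blocks to zero. Every $\mathbf T_\pi$ equals $\bigotimes_k\boldsymbol\phi_{v_k}$, so $\mathbf{By}=\mathbf 0$.

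For part 2, let $X$ be the set of vertices named in the nonzero blocks, so that $|X|\le2R$. By (3), (4) and Gershgorin's theorem, the Gram matrix of $\{\boldsymbol\phi_v/\sqrt q\}_{v\in X}$ has eigenvalues in $[1/2,3/2]$.

Let $\mathbf W$ act as $(\sum_{v\in X}\boldsymbol\phi_v\boldsymbol\phi_v^\dagger/q)^{-1/2}$ on the span of these vectors, and as the identity on its orthogonal complement. Its singular values lie in $[2^{-1/2},2^{1/2}]$. The vectors $\boldsymbol\psi_v=\mathbf W\boldsymbol\phi_v/\sqrt q$, $v\in X$, are orthonormal.

Put $\tilde{\mathbf T}_\pi=\mathbf W^{\otimes t}\mathbf T_\pi$. Distinct blocks of type $\pi$ contribute orthogonal terms to this tensor, so

$$\sum_\pi\|\tilde{\mathbf T}_\pi\|^2\ge q^22^{-t}\sum_b\|\mathbf y_b\|^2.\tag{7}$$

Extend $\{\boldsymbol\psi_v\}$ to an orthonormal basis of $\mathbb C^{q^2}$, and expand the tensors in the product basis. If a product basis vector has a nonzero coefficient in $\tilde{\mathbf T}_{(i,j)}$, then its $i$th and $j$th factors are $\boldsymbol\psi_u$ and $\boldsymbol\psi_v$ for some adjacent $u,v$. A basis vector with a nonzero coefficient in every $\tilde{\mathbf T}_\pi$ would thus give a $t$-clique.

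So each coordinate vanishes in at least one $\tilde{\mathbf T}_{\pi'}$. Comparing coordinate by coordinate gives

$$\sum_\pi\|\tilde{\mathbf T}_\pi\|^2\le\sum_{\pi\ne\pi'}\|\tilde{\mathbf T}_\pi-\tilde{\mathbf T}_{\pi'}\|^2\le2^t\|\mathbf{By}\|^2.\tag{8}$$

Now combine (7) and (8) with $\sum_b\|\mathbf y_b\|\le R^{1/2}(\sum_b\|\mathbf y_b\|^2)^{1/2}$. ■

### E. Proof of Lemma 4

It suffices to show that a subspace $U$ of dimension at most $d-s$ contains $\boldsymbol\xi(g)$ for at most $d^s$ polynomials $g$.

The subspace $U$ satisfies $s$ independent linear equations. Put them in echelon form, with distinct last nonzero positions $j_1,\dots,j_s$. If $\boldsymbol\xi(g)\in U$, then

$$g(j_i)^{j_i}=\sum_{j<j_i}c_{ij}\,g(j)^j,\qquad i=1,\dots,s,\tag{9}$$

for fixed coefficients $c_{ij}$.

By interpolation, the values $\zeta_i=g(j_i)$ are linear coordinates on the polynomials of degree less than $s$. Each $g(j)$ is a linear form in these coordinates. So (9) expresses $\zeta_i^{j_i}$ as a polynomial in $\zeta_1,\dots,\zeta_s$ of total degree less than $j_i$.

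Let $Z\subseteq\mathbb F_q^s$ be the solution set of (9). Every function from $Z$ to $\mathbb F_q$ is given by a polynomial. Any monomial divisible by $\zeta_i^{j_i}$ can be replaced, on $Z$, by terms of lower total degree. The functions on $Z$ are therefore spanned by the monomials whose degree in each $\zeta_i$ is less than $j_i$. Hence $|Z|\le\prod_ij_i\le d^s$. ■

### F. Proof of Lemma 5

We adapt the argument of [18], [19]. Let $S$ be the set of points that are rich for $\Lambda$. Suppose that every member of $\Lambda$ contains more than $\Delta$ points of $S$. Then

$$0<|S|\le q|\Lambda|\le q^{d-2s+1}=q^{m-s}.$$

By Lemma 4, at each point of $S$ we can select $m$ lines of $\Lambda$ with independent directions.

Work over the algebraic closure $\mathbb K$ of $\mathbb F_q$. Choose a linear map $\mathbb K^d\to\mathbb K^m$ that is injective on $S$ and keeps each selected set of directions independent. Such a map exists because $\mathbb K$ is infinite and only finitely many proper algebraic conditions must be avoided. Let $S'$ be the image of $S$.

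More than $|S|$ monomials in $m$ variables have all their exponents at most $|S|^{1/m}$. So some nonzero polynomial of degree at most $m|S|^{1/m}\le\Delta$ vanishes on $S'$. Let $F$ be a nonzero polynomial of least degree that vanishes on $S'$. It is not constant, since $S'$ is nonempty.

The image of each selected line contains more than $\Delta$ points of $S'$, so $F$ vanishes identically on it. At each point of $S'$, the derivatives of $F$ in $m$ independent directions are therefore zero. Thus all partial derivatives of $F$ vanish on $S'$. By minimality, they are zero polynomials.

Since $\mathbb K$ is perfect of characteristic $q$, it follows that $F=F_1^q$ for a polynomial $F_1$. Then $F_1$ vanishes on $S'$ and has smaller degree, which is a contradiction. ■

### G. Proof of Theorem 3

*Size.* The matrix in (6) has entries in $\{0,\pm1\}$. It has fewer than $Q\,q^{d-1}q^{2(t-2)}$ columns and at most $q^ds^2q^{2t}$ rows. Both numbers are at most $q^{d+2s}=Q^{r+2}$, because $2t-5\le s$, $t+1\le s$ and $s\le q$. Since $Q\le f(t)\nu^2$, the matrix can be written down in the stated time, after enlarging $f$.

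*Part 1.* Take $\mathbf y$ from part 1 of Lemma 3, and let $U$ be the span of the directions of its $s$ nonzero blocks. Put $\mathbf x_\lambda=\mathbf y_b$ if $\lambda$ has label $b$ and lies in $U$, and put $\mathbf x_\lambda=\mathbf 0$ otherwise. Then $\mathbf x(\mathbf z)=\mathbf y$ for $\mathbf z\in U$, and $\mathbf x(\mathbf z)=\mathbf 0$ elsewhere. So $\mathbf{Ax}=\mathbf 0$, and

$$0<\|\mathbf x\|_0\le s\,q^{s-1}q^{t-2}\le Q^2 .$$

*Part 2.* Let $\|\mathbf x\|_0\le Q^{r-2}$, and let $\Lambda$ be the set of labelled lines with $\mathbf x_\lambda\neq\mathbf 0$. By Lemma 5, we can remove the lines of $\Lambda$ one at a time so that each line, just before its removal, contains at most $\Delta$ points that are rich for the remaining set.

Call a line *early* at those points and *late* at its other points. Each line is early at no more than $\Delta$ points and late at no fewer than $q-\Delta$ points. At any point $\mathbf z$, fewer than $R$ lines are late. Indeed, when the first of them is removed, fewer than $R$ lines through $\mathbf z$ remain.

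Split $\mathbf x(\mathbf z)$ into its late and early blocks. Apply the lower bound of Lemma 3 to the late part and the upper bound to the early part:

$$\|\mathbf B\,\mathbf x(\mathbf z)\|\ge q\,2^{-t}R^{-1/2}\sum_{\lambda\text{ late at }\mathbf z}\|\mathbf x_\lambda\|-qt\sum_{\lambda\text{ early at }\mathbf z}\|\mathbf x_\lambda\|.$$

Summing over $\mathbf z$ and using (3), we obtain

$$\|\mathbf{Ax}\|_1\ge\sum_{\mathbf z}\|\mathbf B\,\mathbf x(\mathbf z)\|\ge q\big(2^{-t}R^{-1/2}(q-\Delta)-t\Delta\big)\sum_\lambda\|\mathbf x_\lambda\|\ge\|\mathbf x\| .\qquad■$$

### H. Proof of Theorem 2

Suppose that such an algorithm exists. Fix an integer $r$ with $\epsilon(r+2)\ge7$. Given a clique instance, obtain $Q$ and $\mathbf A$ from Theorem 3. Instances with $t<4$ or with no edges are solved directly. Set

$$n=Q^{r+2},\qquad K=Q^{r-2},\qquad L=\lceil n^{1/a}\rceil .$$

Replace $\mathbf A$ by the block diagonal matrix $\mathrm{diag}(\mathbf A,\mathbf I)$ with $L$ columns. It has at most $2L$ rows, and both conclusions of Theorem 3 still hold for it.

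Run the algorithm on the instance (2) for each of the $L$ choices of $o$. These instances satisfy the restrictions of Theorem 2, since $n\le L^a$. Accept if some output has $\Phi(\mathbf V)\le K/6$.

If there is no $t$-clique, part 2 of Lemma 2 shows that we reject, even if the algorithm uses power $L\bar P$.

If there is a $t$-clique, part 1 of Lemma 2 gives $\Phi^\star\le2Q^2$ for some $o$. Also

$$L^{a-\epsilon}\le2n^{1-\epsilon/a}\le2n^{1-\epsilon}\le2Q^{r-5}.$$

The output for this $o$ has $\Phi(\mathbf V)\le4Q^{r-3}\le K/6$, because $Q\ge24$. So we accept.

The running time is a computable function of $t$ times $\nu^{c}$, where $c$ depends on $a$, $\epsilon$ and the algorithm but not on $t$. This contradicts FPT $\neq$ W[1]. ■

### I. Proof of Corollary 1

Choose $r$ with $\epsilon(r+2)\ge7$, and take $\mathbf A$ from Theorem 3. For each column of $\mathbf A$, consider the system that expresses it as a combination of the other columns. Run the supposed algorithm on each of these systems that is consistent.

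If there is a $t$-clique, one of the systems has a solution with fewer than $Q^2$ nonzero entries. The algorithm then returns a solution with at most $Q^{(r+2)(1-\epsilon)+2}\le Q^{r-3}$ nonzero entries. If there is no $t$-clique, every nonzero null vector of $\mathbf A$ has more than $Q^{r-2}$ nonzero entries. Every solution of every system then has at least $Q^{r-2}$ nonzero entries. This decides the clique problem within a time bound that FPT $\neq$ W[1] forbids. ■
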